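\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Learning the Mirror Map While Optimizing:\\ a Query Cost Logarithmic in the Number of\\ Smooth, Strongly Convex Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Learned mirror descent} searches a large family of convex potentials, such as input-convex neural networks (ICNNs), for one that suits a class of optimization problems. We ask how many gradient evaluations this search requires. Consider any $M$ smooth, strongly convex potentials in dimension $d$, with common Euclidean curvature bounds of ratio $\Lambda$. Suppose that a sequence of objectives has relative condition number $\kappa$ with respect to one unknown member. For each fixed $\nu\in(0,1]$, we give a deterministic method with no training phase that solves each problem to relative accuracy $\varepsilon$ in $(1+\nu)\kappa\log(1/\varepsilon)+O(\kappa\log(2\kappa\Lambda))$ first-order queries, plus $O(\kappa^2\log(2d\kappa\Lambda)\log M)$ queries in total over the sequence. Up to the factor $1+\nu$, this is the linear rate guaranteed for mirror descent with the correct potential. For smooth, strongly convex ICNNs with finite-precision weights, the cost of learning is therefore nearly linear in the number of weights. The result also bounds the complexity of any class of smooth, strongly convex functions by a metric entropy. We prove that $\Omega(\log M/\log\log M)$ queries can be necessary, and that $\Omega(M)$ can be necessary if relative strong convexity is dropped. The bounds count queries only; the method is not computationally efficient.
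\end{abstract}

\section{Introduction}
Many tasks in imaging and machine learning require solving a large number of related problems of the form
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ F(x)=f(x)+g(x),
\end{equation}
where $\X\subseteq\R^d$ is closed and convex, $f$ is a convex function accessed through its values and gradients, and $g$ is a known convex function. Mirror descent (MD) \cite{NY,BT} adapts to such problems through the choice of a convex potential $\Psi$. If the Bregman distances of $f$ and $\Psi$ agree up to a factor $\kappa$, then MD converges at the rate $(1-1/\kappa)^k$, however badly $f$ is conditioned in the Euclidean norm \cite{BBT,LFN}.

Tan, Mukherjee, Tang and Sch\"onlieb \cite{TMTS} proposed to learn $\Psi$ from training problems, using an input-convex neural network (ICNN) \cite{AXK}. They observed substantial speed-ups and analyzed the iteration for a given pair of learned maps. Their motivation was that applications involve narrow classes of problems whose complexity is unknown, and they noted the difficulty of measuring when two problems share a geometry. This raises two questions. If some potential in a huge family fits the problems at hand, how many gradient evaluations does it cost not to know which? And in what sense must a class be narrow for its problems to be easy?

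Trying $M$ potentials in turn has a cost proportional to $M$, which for a network is exponential in the number of weights. A logarithmic dependence is known in online learning. Gupta, Moondra and Singh \cite{GMS} compete with the best of $M$ mirror maps with additional regret $O(\sqrt{T\log M})$ for bounded losses. After averaging, this leaves an error of order $\sqrt{\log M/T}$, so the linear rate is lost. Near-optimal potentials for online linear optimization can also be constructed when the feasible set and the gradient set are given \cite{SST,GSJ}.

Linear rates are known when the unknown geometry is quadratic. Multidimensional backtracking \cite{KPSH} and online scaled gradient methods \cite{GCYU} search a convex set of preconditioners during the optimization. Jambulapati et al.\ \cite{JLMSST} efficiently precondition a linear system by a near-optimal nonnegative combination of given matrices. Amsel et al.\ \cite{Amsel} determine, up to lower-order factors, how many matrix-vector products are needed to approximate a matrix from a finite family in the Frobenius norm. These approaches use a convex search set or a linear oracle. Neither is available for a family of deep potentials and a non-quadratic objective, whose curvature at one point may say nothing about its curvature elsewhere.

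\subsection{Contributions}
We show that the linear rate of the correct potential can be attained, up to a factor $1+\nu$, at an additive cost logarithmic in $M$ (Theorem~\ref{thm:main}). This cost is paid once for an entire sequence of problems. The candidates must be smooth and strongly convex, and one of them must fit all of the objectives in the two-sided sense above. They are otherwise arbitrary, and the problems need not come from a distribution. The dimension and the Euclidean condition number enter only through logarithms. We know of no earlier bound of this kind for general families of non-quadratic potentials.

As in the halving algorithm and in exact learning with queries \cite{Littlestone,Hegedus}, we either make progress or discard a fixed fraction of the candidates. The difficulty is to choose a step for which this alternative holds. A failed step with one candidate may refute only that candidate. The average potential can be dominated by a few highly curved candidates, and refuting those removes almost nothing. We instead average the Bregman distances after clipping the extreme values, separately at each pair of points. The result need not be the Bregman distance of any function. We prove that either three queries refute many candidates, or this clipped average approximately satisfies the bias--variance identity. A fixed-point argument then shows that this property alone is enough to define a mirror step.

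Applied to a covering, the theorem bounds the complexity of every class of smooth, strongly convex functions by its entropy in a metric that compares Bregman distances (Corollary~\ref{cor:entropy}). The dependence on $\log M$ is optimal up to powers of $\log\log M$ on an explicit family (Theorem~\ref{thm:lower1}). Under relative smoothness alone, the cost can be exponentially larger (Theorem~\ref{thm:lower2}).

Section~\ref{sec:background} fixes the oracle model and recalls the rate of MD. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:classes} applies it to ICNNs and to narrow problem classes, and Section~\ref{sec:lower} contains the lower bounds.

\section{Background}\label{sec:background}
Let $\X\subseteq\R^d$ be nonempty, closed and convex. We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. All potentials and all objectives $f$ are convex on $\X$ and continuously differentiable on a neighborhood of it. The Bregman distance of such a function $h$ is
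\[
B_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .
\]

\begin{definition}[Regularity and relative conditioning]
Let $\sigma>0$ and $\Lambda,\kappa\ge1$. A function $\Psi$ is \emph{$(\sigma,\Lambda)$-regular} if
\begin{equation}\label{eq:regular}
\frac{\sigma}{2}\|x-y\|^2\le B_\Psi(x,y)\le\frac{\Lambda\sigma}{2}\|x-y\|^2\qquad\text{for all }x,y\in\X .
\end{equation}
A function $f$ is \emph{$\kappa$-conditioned relative to $\Psi$} if
\begin{equation}\label{eq:cond}
B_\Psi(x,y)\le B_f(x,y)\le\kappa B_\Psi(x,y)\qquad\text{for all }x,y\in\X .
\end{equation}
\end{definition}

\begin{remark}
In the terminology of \cite{LFN,TMTS}, the two sides of \eqref{eq:cond} are relative strong convexity and relative smoothness. If these hold with constants $\mu>0$ and $L$, then $f$ is $(L/\mu)$-conditioned relative to $\mu\Psi$. The scale of the step-size is thus part of the potential.
\end{remark}

A \emph{problem} consists of an objective $f$, a continuous convex function $g:\X\to\R$, a starting point $x_0\in\X$, and an accuracy $\varepsilon\in(0,1)$. A method is given $g,x_0,\varepsilon$. It learns about $f$ only through \emph{queries}, each of which returns $f(x)$ and $\nabla f(x)$ at a chosen point $x\in\X$. As is standard in oracle complexity \cite{NY}, all other computation is free. With $F=f+g$, write
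\[
\Delta(x)=F(x)-\min_{\X}F .
\]
A point $x\in\X$ is an \emph{$\varepsilon$-solution} if $\Delta(x)\le\varepsilon\Delta(x_0)$. Under \eqref{eq:regular} and \eqref{eq:cond}, $F$ is $\sigma$-strongly convex. It therefore has a unique minimizer $x^*$, and
\begin{equation}\label{eq:growth}
\Delta(x)\ge\frac\sigma2\|x-x^*\|^2 .
\end{equation}

When $\Psi$ is known, the MD iteration is
\begin{equation}\label{eq:MD}
x_{k+1}=\argmin_{x\in\X}\Big\{\langle\nabla f(x_k),x\rangle+g(x)+\frac1{t_k}B_\Psi(x,x_k)\Big\}.
\end{equation}
Under \eqref{eq:regular} and \eqref{eq:cond}, the standard analysis \cite{LFN} with $t_k=1/\kappa$ gives
\begin{equation}\label{eq:benchmark}
\Delta(x_k)\le\kappa(1-1/\kappa)^kB_\Psi(x^*,x_0)\le\kappa\Lambda e^{-k/\kappa}\Delta(x_0),\qquad k\ge1 .
\end{equation}
Our benchmark is the resulting bound of $\lceil\kappa\log(\kappa\Lambda/\varepsilon)\rceil$ queries per problem.

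We will use Fan's form of the Knaster--Kuratowski--Mazurkiewicz lemma.

\begin{lemma}[{\cite[Lemma 1]{Fan}}]\label{lem:fan}
For each $z\in\X$, let $C_z\subseteq\R^d$ be closed, with at least one of these sets compact. Suppose that the convex hull of any $z_1,\dots,z_n\in\X$ is contained in $C_{z_1}\cup\dots\cup C_{z_n}$. Then $\bigcap_{z\in\X}C_z\ne\emptyset$.
\end{lemma}

\section{Main Results}\label{sec:main}
We now suppose that the potential is only known to belong to a list $\Psi_1,\dots,\Psi_M$, and abbreviate $B_j=B_{\Psi_j}$.

\begin{theorem}[Query cost of learning the mirror map]\label{thm:main}
Let $\Psi_1,\dots,\Psi_M$ be $(\sigma,\Lambda)$-regular on $\X$. Let $\kappa\ge1$ and $\nu\in(0,1]$, and put
\[
A=256\kappa^2\Lambda^3,\qquad \ell=\lceil\log_2(d+1)\rceil .
\]
There is a deterministic method, depending only on these data, with the following property. Present it, one at a time, with any sequence of problems whose objectives $f_1,f_2,\dots$ are all $\kappa$-conditioned relative to the same unknown $\Psi_{j^*}$, and whose accuracies are $\varepsilon_1,\varepsilon_2,\dots$. Then it returns an $\varepsilon_i$-solution of the $i$th problem. For every $n$, the number of queries spent on the first $n$ problems is at most
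\begin{equation}\label{eq:main}
\sum_{i=1}^n\Big[3+(1+\nu)\kappa\log\frac{A}{\varepsilon_i}\Big]
+\frac{\kappa^2}{\nu}\big(288\ell+24+16\log A\big)\log M .
\end{equation}
\end{theorem}

The proof occupies the rest of this section. Throughout, we set
\begin{equation}\label{eq:params}
\eta=\frac{\nu}{8\kappa},\qquad \beta=\frac{\eta}{12\kappa\ell},\qquad L=\frac{\kappa}{1-\eta},\qquad \bar\kappa=(1+\nu)\kappa .
\end{equation}
A set of points at which the same objective $f$ has been queried \emph{refutes} the candidate $j$ if it contains points $x,y$ for which $B_j(x,y)\le B_f(x,y)\le\kappa B_j(x,y)$ fails. This can be checked from the answers to the queries. The candidate $j^*$ is never refuted.

\subsection{A Robust Average of Bregman Distances}
Fix a nonempty set $S\subseteq\{1,\dots,M\}$ of size $m$, and let $r=\lceil\beta m\rceil$. For $x,y\in\X$, let $B^-(x,y)$ and $B^+(x,y)$ be the $r$th smallest and the $r$th largest of the numbers $B_j(x,y)$, $j\in S$. Since $\beta<1/2$, we have $B^-\le B^+$. At each pair of points:
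\begin{itemize}
\item at least $\beta m$ candidates have $B_j\ge B^+$, and at least $\beta m$ have $B_j\le B^-$;
\item fewer than $\beta m$ candidates have $B_j>B^+$, and fewer than $\beta m$ have $B_j<B^-$.
\end{itemize}
Define the clipped distances and their average by
\begin{equation}\label{eq:D}
\widehat B_j=\min\{B^+,\max\{B^-,B_j\}\},\qquad D=\frac1m\sum_{j\in S}\widehat B_j .
\end{equation}
Then $D$ is continuous on $\X\times\X$, and
\begin{equation}\label{eq:Dbounds}
\frac\sigma2\|x-y\|^2\le B^-(x,y)\le D(x,y)\le B^+(x,y)\le\frac{\Lambda\sigma}2\|x-y\|^2 .
\end{equation}
The clipped candidates change from one pair to another, so $D$ need not be convex in its first argument. The following property will serve as a substitute.

\begin{definition}[Coherence]
The set $S$ is \emph{coherent} if
\begin{equation}\label{eq:coherent}
B^+(\E Z,y)\le\kappa\,\E B^-(Z,y)
\end{equation}
for every $y\in\X$ and every finitely supported random point $Z$ of $\X$.
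\end{definition}

Taking $Z$ constant shows that coherence implies $B^+\le\kappa B^-$. Coherence does not involve the objective, so deciding it costs no queries.

\begin{lemma}[Three-query test]\label{lem:test}
If $S$ is not coherent, then at most three queries to any convex objective $f$ suffice to refute at least $\beta m$ members of $S$.
\end{lemma}

\begin{proof}
Choose $y$ and $Z$ violating \eqref{eq:coherent}. Query $y$ and $x=\E Z$. If $B_f(x,y)<B^+(x,y)$, then every $j$ with $B_j(x,y)\ge B^+(x,y)$ is refuted, and we are done.

Otherwise, consider the affine function
\[
a(z)=B_f(x,y)+\langle\nabla f(x)-\nabla f(y),z-x\rangle ,
\]
which is known from the two answers. It satisfies
\[
\E a(Z)=B_f(x,y)\ge B^+(x,y)>\kappa\,\E B^-(Z,y).
\]
We can therefore select, and query, a point $z$ in the support of $Z$ with $a(z)>\kappa B^-(z,y)$. Since $B_f(z,y)-a(z)=B_f(z,x)\ge0$, every $j$ with $B_j(z,y)\le B^-(z,y)$ is refuted.
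\end{proof}

Every Bregman distance satisfies the bias--variance identity $B(\E Z,y)+\E B(Z,\E Z)=\E B(Z,y)$, and properties of this kind essentially characterize Bregman distances \cite{BGW}. We next show that coherence gives an approximate version for $D$. Each candidate may be clipped somewhere on the support of $Z$, so we cannot simply omit the clipped ones. Instead, we average two points at a time, as in the stability theory of approximately convex functions \cite{HU,Cholewa}.

\begin{lemma}[Approximate bias--variance inequality]\label{lem:bv}
Let $S$ be coherent. For every $y\in\X$ and every finitely supported random point $Z$ of $\X$ with mean $x$,
\begin{equation}\label{eq:bv}
D(x,y)+(1-\eta)\,\E D(Z,x)\le(1+\eta)\,\E D(Z,y).
\end{equation}
\end{lemma}

\begin{proof}
The distributions on a fixed finite set with mean $x$ form a polytope, defined by nonnegativity and $d+1$ linear equations. Its vertices have at most $d+1$ atoms. Both sides of \eqref{eq:bv} are affine on this polytope, so we may assume that $Z$ has at most $d+1\le2^\ell$ atoms.

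Repeatedly halving the set of atoms gives partitions $\mathcal G_0,\dots,\mathcal G_\ell$. Here $\mathcal G_0$ is trivial, $\mathcal G_\ell$ consists of single atoms, and each cell of $\mathcal G_i$ splits into at most two cells of $\mathcal G_{i+1}$. Put $Z_i=\E[Z\mid\mathcal G_i]$, so that $Z_0=x$ and $Z_\ell=Z$. Define
\[
Q_j(z)=\widehat B_j(z,y)-\widehat B_j(z,x),\qquad Q(z)=\frac1m\sum_{j\in S}Q_j(z)=D(z,y)-D(z,x).
\]

Consider a cell $G$ with conditional mean $v$ that splits into two cells, with conditional probabilities $p_0,p_1$ and conditional means $v_0,v_1$. Thus $v=p_0v_0+p_1v_1$. Let
\[
e_j=Q_j(v)-p_0Q_j(v_0)-p_1Q_j(v_1).
\]
The function $z\mapsto B_j(z,y)-B_j(z,x)$ is affine. Hence $e_j=0$ unless $\widehat B_j\ne B_j$ at one of the six pairs in $\{v,v_0,v_1\}\times\{x,y\}$. This exception applies to fewer than $12\beta m$ candidates. For any $j$, dropping the nonpositive terms gives
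\[
e_j\le B^+(v,y)+p_0B^+(v_0,x)+p_1B^+(v_1,x)\le\kappa\,\E\big[D(Z,y)+D(Z,x)\mid G\big].
\]
The second inequality applies \eqref{eq:coherent} to the conditional laws of $Z$ on $G$ and on its two parts, and then uses $B^-\le D$.

Cells that do not split contribute nothing. Averaging over $j$ and over the cells of $\mathcal G_i$, we obtain
\[
\E Q(Z_i)-\E Q(Z_{i+1})\le12\beta\kappa\,\E\big[D(Z,y)+D(Z,x)\big].
\]
Sum over $i=0,\dots,\ell-1$. Since $Q(x)=D(x,y)$ and $12\beta\kappa\ell=\eta$, the result is \eqref{eq:bv}.
\end{proof}

\subsection{Mirror Steps Without a Potential}
The analysis of MD rests on the three-point inequality satisfied by the minimizer in \eqref{eq:MD}. Its usual proof is unavailable when $B_\Psi$ is replaced by $D$. We therefore take the inequality itself as the definition of a step, and prove that such a step exists.

\begin{lemma}[Existence of a step]\label{lem:step}
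Let $S$ be coherent, $y\in\X$ and $p\in\R^d$. There is a point $x\in\X$ such that, for all $z\in\X$,
\begin{equation}\label{eq:step}
\langle p,x-z\rangle+g(x)-g(z)+LD(x,y)\le L(1+\eta)D(z,y)-L(1-\eta)D(z,x).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi(x,z)$ be the left side of \eqref{eq:step} minus the right side, and put $C_z=\{x\in\X:\varphi(x,z)\le0\}$. These sets are closed by continuity. By \eqref{eq:Dbounds},
\[
\varphi(x,y)\ge\langle p,x-y\rangle+g(x)-g(y)+\frac{L\sigma}2\|x-y\|^2 .
\]
Since $g$ has an affine minorant, $C_y$ is bounded, and hence compact.

A convex combination of $z_1,\dots,z_n\in\X$ can be written as $x=\E Z$, with $Z$ supported on these points. By Jensen's inequality and Lemma~\ref{lem:bv},
\[
\E\varphi(x,Z)=g(x)-\E g(Z)+L\big[D(x,y)+(1-\eta)\E D(Z,x)-(1+\eta)\E D(Z,y)\big]\le0 .
\]
So $x\in C_{z_i}$ for some $i$, and Lemma~\ref{lem:fan} applies.
\end{proof}

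A \emph{run} with a coherent set $S$ is a sequence of queried points $y_0,y_1,\dots$ in which $x=y_{k+1}$ satisfies \eqref{eq:step} for $y=y_k$ and $p=\nabla f(y_k)$. The set $S$, and hence $D$, stays fixed during a run.

We cannot compare $D$ with $B_f$ at the minimizer $x^*$, since that point has not been queried and most candidates may be wrong there. The next lemma uses the last iterate as the comparison point instead.

\begin{lemma}[Progress or refutation]\label{lem:run}
Let $f$ be $\sigma$-strongly convex, and let $y_0,\dots,y_T$ be a run with $T\ge0$. If these points refute at most $\eta m$ members of $S$, then
\begin{equation}\label{eq:cT}
\Delta(y_T)\le c_T\,\Delta(y_0),\qquad\text{where } c_T=\min\big\{1,\,Ae^{-(T-1)/\bar\kappa}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
As $c_0=1$, we may assume that $T\ge1$. We first show that
\begin{equation}\label{eq:compare}
\frac{D(x,y)}{1+\eta\kappa}\le B_f(x,y)\le LD(x,y)\qquad\text{for all }x,y\in\{y_0,\dots,y_T\}.
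\end{equation}
Fix such a pair and write $b=B_f(x,y)$. Each unrefuted candidate has $B_j\in[b/\kappa,b]$. Because $\beta+\eta<1$, some unrefuted candidate has $B_j\ge B^-$, and some unrefuted candidate has $B_j\le B^+$. Thus $B^-\le b$ and $B^+\ge b/\kappa$. It follows that $\widehat B_j\in[b/\kappa,b]$ for each unrefuted $j$. For the remaining candidates, coherence gives $0\le\widehat B_j\le B^+\le\kappa B^-\le\kappa b$. Averaging yields $(1-\eta)b/\kappa\le D\le(1+\eta\kappa)b$, which is \eqref{eq:compare}.

For $0\le k<T$ and any $z\in\X$, we have
\begin{align}
F(y_{k+1})-F(z)&=\langle\nabla f(y_k),y_{k+1}-z\rangle+g(y_{k+1})-g(z)+B_f(y_{k+1},y_k)-B_f(z,y_k)\notag\\
&\le L(1+\eta)D(z,y_k)-L(1-\eta)D(z,y_{k+1})-B_f(z,y_k),\label{eq:descent}
\end{align}
by the upper bound in \eqref{eq:compare} and by \eqref{eq:step}. The choice $z=y_k$ shows that $F(y_k)$ is nonincreasing. In particular, $\Delta(y_T)\le\Delta(y_0)$.

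Now take $z=y_T$. The left side of \eqref{eq:descent} is then nonnegative, so the lower bound in \eqref{eq:compare} gives
\[
D(y_T,y_{k+1})\le q\,D(y_T,y_k),\qquad q=\frac{1+\eta-\omega}{1-\eta},\qquad\omega=\frac{1-\eta}{\kappa(1+\eta\kappa)} .
\]
Here $(1-2\eta\kappa)/\kappa\le\omega<1$. Therefore $q>0$ and
\[
1-q=\frac{\omega-2\eta}{1-\eta}\ge\frac{1-4\eta\kappa}{\kappa}=\frac{1-\nu/2}{\kappa}\ge\frac1{\bar\kappa}.
\]
By \eqref{eq:growth} and monotonicity, $\|y_T-y_0\|^2\le8\Delta(y_0)/\sigma$. Together with \eqref{eq:Dbounds}, this gives
\begin{equation}\label{eq:laststep}
D(y_T,y_{T-1})\le q^{T-1}D(y_T,y_0)\le4\Lambda e^{-(T-1)/\bar\kappa}\Delta(y_0).
\end{equation}

It remains to show that a short last step implies a small gap. Apply \eqref{eq:descent} with $k=T-1$ and $z=y_T+\theta(x^*-y_T)$, where $\theta=1/(8\kappa\Lambda)$. Using convexity of $F$, the bound $L(1+\eta)\le2\kappa$, and then \eqref{eq:Dbounds} and \eqref{eq:growth}, we find
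\begin{align*}
\theta\Delta(y_T)\le F(y_T)-F(z)&\le\kappa\Lambda\sigma\|z-y_{T-1}\|^2\\
&\le2\kappa\Lambda\sigma\big(\|y_T-y_{T-1}\|^2+\theta^2\|x^*-y_T\|^2\big)\\
&\le4\kappa\Lambda D(y_T,y_{T-1})+\frac\theta2\Delta(y_T).
\end{align*}
Hence $\Delta(y_T)\le64\kappa^2\Lambda^2D(y_T,y_{T-1})$, and \eqref{eq:laststep} completes the proof.
\end{proof}

\subsection{Learning Procedure}
The method starts with $S=\{1,\dots,M\}$ and keeps $S$ from one problem to the next. On receiving a problem, it sets $x=x_0$ and $\delta=1$, and proceeds as follows. All choices are made by a fixed rule.
\begin{enumerate}
\item While $S$ is not coherent, perform the test of Lemma~\ref{lem:test} and delete the refuted candidates.
\item Start a run by querying $y_0=x$. For $T=1,2,\dots$, choose $y_T$ by Lemma~\ref{lem:step} and query it.
\begin{enumerate}
\item If $y_0,\dots,y_T$ refute more than $\eta|S|$ members of $S$, \emph{interrupt} the run. Delete these members, replace $(x,\delta)$ by $(y_{T-1},c_{T-1}\delta)$, and return to step 1.
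\item Otherwise, if $c_T\delta\le\varepsilon$, output $y_T$ and finish the problem.
\end{enumerate}
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each objective is $\sigma$-strongly convex by \eqref{eq:regular} and \eqref{eq:cond}. Lemma~\ref{lem:run} therefore maintains the invariant $\Delta(x)\le\delta\Delta(x_0)$, and shows that every output is an $\varepsilon$-solution.

The set $S$ always contains $j^*$. A test multiplies its size by at most $1-\beta$, and an interruption by at most $1-\eta$. Over the whole sequence of problems there are thus at most $\beta^{-1}\log M$ tests and $\eta^{-1}\log M$ interruptions. Every run ends, because $c_T\to0$.

A run that ends at index $T$ uses $T+1$ queries. By \eqref{eq:cT},
\begin{equation}\label{eq:runcost}
T+1\le3+\bar\kappa\log A+\bar\kappa\log(1/c_{T-1}).
\end{equation}
Consider all the runs belonging to one problem. The product of their factors $c_{T-1}$, including that of the final run, exceeds $\varepsilon$. Indeed, a run with $T=1$ contributes the factor $1$, and a run with $T\ge2$ did not meet the stopping condition at index $T-1$. Summing \eqref{eq:runcost}, a problem with $I$ interruptions spends at most
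\[
3+\bar\kappa\log(A/\varepsilon)+I\,(3+\bar\kappa\log A)
\]
queries on runs. The total cost of the tests and of the terms involving $I$ is at most
\[
\Big(\frac3\beta+\frac{3+2\kappa\log A}{\eta}\Big)\log M\le\frac{\kappa^2}\nu\big(288\ell+24+16\log A\big)\log M .\qedhere
\]
\end{proof}

\begin{remark}[Unknown $\kappa$]
Take $\nu=1$ and start with the guess $\kappa'=1$. Whenever $S$ becomes empty, double $\kappa'$ and restore all candidates, keeping $x$ and $\delta$. The four lemmas of this section do not assume that the guess is correct, and $\kappa'$ never exceeds $2\kappa$. Each guess accounts for at most one more test or interruption than counted above. Summing over the guesses gives $O(\kappa\log(2\kappa\Lambda/\varepsilon))$ queries per problem, plus $O(\kappa^2\log(2d\kappa\Lambda)\log(2M))$ in total.
\end{remark}

\section{Input-Convex Networks and Narrow Problem Classes}\label{sec:classes}
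We now return to the two questions of the introduction.

\subsection{Input-Convex Networks}
As in \cite{TMTS}, consider potentials $\Psi_\theta=N_\theta+\frac\sigma2\|\cdot\|^2$, where $N_\theta$ is an ICNN. We require $N_\theta$ to have a Lipschitz gradient, as it does with softplus activations.

\begin{corollary}\label{cor:icnn}
Consider a family of such potentials in which $\theta$ consists of $P$ weights of $b$ bits each, and every $\nabla N_\theta$ is $(\Lambda-1)\sigma$-Lipschitz on $\X$. Suppose that all objectives in a sequence are $\kappa$-conditioned relative to one unknown $\Psi_\theta$. For $\nu\in(0,1]$, they can be solved with at most $3+(1+\nu)\kappa\log(A/\varepsilon_i)$ queries each, plus $O(\nu^{-1}\kappa^2\,bP\log(2d\kappa\Lambda))$ queries in total.
\end{corollary}

\begin{proof}
The potentials are $(\sigma,\Lambda)$-regular, and there are at most $2^{bP}$ of them.
\end{proof}

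The nonconvexity of the parameterization plays no role here. For a convolutional network, $P$ need not grow with the size of the image.

Training in \cite{TMTS} aims at fast convergence over $N$ steps, with step-sizes clipped to an interval, and does not impose \eqref{eq:cond}. A standard linearization shows that the first goal forces the second if the class is closed under adding linear functions. The least-squares class of \cite{TMTS} has this property, up to additive constants.

\begin{prop}\label{prop:converse}
Let $\X=\R^d$ and $g=0$, and let $f,\Psi$ be strongly convex and twice continuously differentiable. Fix $N$ step-sizes in $[t_-,t_+]$, where $t_->0$. Suppose that for every $p\in\R^d$, these $N$ steps of \eqref{eq:MD} applied to $f-\langle p,\cdot\rangle$ at least halve the distance to its minimizer, from every sufficiently close starting point. Then $f$ is $(4Nt_+/t_-)$-conditioned relative to $\Psi/(2Nt_+)$.
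\end{prop}

\begin{proof}
Given $x$, choose $p=\nabla f(x)$, so that $x$ is the minimizer. The step with size $t_k$ fixes $x$ and has Jacobian $I-t_kJ$ there, where $J=\nabla^2\Psi(x)^{-1}\nabla^2f(x)$. Each eigenvalue $\lambda$ of $J$ is positive and, by hypothesis, satisfies $|\prod_k(1-t_k\lambda)|\le1/2$. If $\lambda>2/t_-$, every factor has modulus greater than one. If $\lambda<1/(2Nt_+)$, the product is at least $1-Nt_+\lambda>1/2$. Hence
\[
\frac1{2Nt_+}\nabla^2\Psi(x)\preceq\nabla^2f(x)\preceq\frac2{t_-}\nabla^2\Psi(x)\qquad\text{for all }x .
\]
Integrating along segments gives the claim.
\end{proof}

Thus, if any weights and clipped step-sizes achieve this contraction on the objectives of a class, Corollary~\ref{cor:icnn} applies to the rescaled networks with $\kappa=4Nt_+/t_-$.

\subsection{An Entropy Bound}
To compare the geometries of two strictly convex functions, define
\[
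\rho(f,h)=\sup_{x\ne y}\left|\log\frac{B_f(x,y)}{B_h(x,y)}\right| .
\]
This is Thompson's metric \cite{Thompson} on the cone of convex functions modulo affine functions. For a class $\mathcal F$, let $H(\mathcal F)$ be the logarithm of the least number of closed $\rho$-balls of radius one, centered in $\mathcal F$, that cover $\mathcal F$.

\begin{corollary}[Complexity of a narrow class]\label{cor:entropy}
Let $\mathcal F$ be any class of $(\sigma,\Lambda)$-regular functions with $H(\mathcal F)<\infty$. There is a deterministic method that finds an $\varepsilon$-solution of every problem with $f\in\mathcal F$ using
\[
O\Big(\log\frac1\varepsilon+\big(1+H(\mathcal F)\big)\log(2d\Lambda)\Big)
\]
queries. The implied constant is absolute.
\end{corollary}

\begin{proof}
Let $h_1,\dots,h_M$ be the centers of a smallest cover, and put $\Psi_j=h_j/e$. These potentials are $(\sigma/e,\Lambda)$-regular, and every $f\in\mathcal F$ is $e^2$-conditioned relative to one of them. Apply Theorem~\ref{thm:main} with $n=1$ and $\nu=1$.
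\end{proof}

\begin{remark}
Suppose that $\mathcal F$ consists of $(\sigma,\Lambda)$-regular functions $f_\theta-\langle p,\cdot\rangle$ of class $C^2$, with $\theta\in[0,1]^P$ and $p\in\R^d$. If $\|\nabla^2f_\theta-\nabla^2f_{\theta'}\|\le G\sigma\|\theta-\theta'\|_\infty$ on $\X$, then $\rho(f_\theta,f_{\theta'})\le G\|\theta-\theta'\|_\infty$. A grid gives $H(\mathcal F)\le P\log(1+G)$. The complexity is then at most linear in $P$, up to logarithms, and the $d$ unknown entries of $p$ add no entropy. For comparison, the general-purpose bounds are of order $\sqrt\Lambda$ or $d$, up to logarithms \cite{NY}.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
Both results of this section hold for randomized methods that know the list of potentials. We take $g=0$ and $x_0=0$.

\subsection{The Logarithmic Cost Is Nearly Optimal}
The first construction is a chain with flat regions, in the style of Woodworth and Srebro \cite{WS}, placed on hidden coordinates. Each potential is a small quadratic plus a one-hidden-layer ICNN with activation $t\mapsto t_+^2$, where $t_+=\max\{t,0\}$.

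\begin{theorem}\label{thm:lower1}
Let $K\ge2$ be an integer, $d=200K^5$, $\sigma=1/(8K^2)$ and $\Lambda=64K^2+1$. Let $\X$ be the unit ball. There is a list of $M$ potentials, all $(\sigma,\Lambda)$-regular, with $K\le\log M\le K\log d$ and the following property. For every method making fewer than $K$ queries, there is an objective in the list for which it finds a $1/(8K)$-solution with probability less than $1/3$.
\end{theorem}

\begin{proof}
Put $a=K^{-1/2}$ and $\tau=a/(4K)$. For each injection $\pi:\{1,\dots,K\}\to\{1,\dots,d\}$, write $v_0=a$ and $v_k=x_{\pi(k)}$, and define
\begin{equation}\label{eq:chain}
\Psi_\pi(x)=\sum_{k=1}^K(v_{k-1}-v_k-\tau)_+^2+\frac\sigma2\|x\|^2 .
\end{equation}
The Bregman distance of the sum is at most $4\|x-y\|^2$, which gives regularity. The number of injections lies between $(d-K)^K$ and $d^K$.

Take $f=\Psi_\pi$. Then $\Delta(0)\le f(0)\le1/K$, and evaluating at $a\sum_ke_{\pi(k)}$ gives $\min f\le1/(16K^2)$. If $v_K\le\tau/2$, then $\sum_k(v_{k-1}-v_k-\tau)\ge a/2$, so $f(x)\ge1/(4K^2)$ by the Cauchy--Schwarz inequality. Such a point has $\Delta(x)\ge3/(16K^2)$ and is not a $1/(8K)$-solution.

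We may assume that the method queries $w_1,\dots,w_{K-1}$ and outputs $w_K$. Fix its random bits and draw $\pi$ uniformly. Simulate the method by answering the $t$th query with only the first $t$ summands in \eqref{eq:chain}, together with the quadratic. In this simulation, $w_t$ depends only on $\pi(1),\dots,\pi(t-1)$. It has at most $4/\tau^2=64K^3$ coordinates of modulus greater than $\tau/2$. By a union bound, except with probability at most $64K^5/(d-K)<1/3$,
\[
|(w_t)_{\pi(k)}|\le\tau/2\qquad\text{for all }1\le t\le k\le K .
\]
On this event, the omitted summands have zero value and zero gradient at each query. The simulation then agrees with the true execution, and its output is not a $1/(8K)$-solution. Averaging over the random bits proves the claim.
\end{proof}

Here $\kappa=1$, so one MD step with the correct potential solves the problem exactly. Without knowing that potential, $\Omega(\log M/\log\log M)$ queries are needed. On the same family, Theorem~\ref{thm:main} uses $O(\log M\log\log M)$. The example also shows that no power of $H(\mathcal F)$ smaller than one is possible in Corollary~\ref{cor:entropy}.

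\begin{remark}
Each $\Psi_\pi$ is an average of $K$ members of a fixed list of $d^2$ potentials: take $K$ times any one possible summand in \eqref{eq:chain}, plus the quadratic. Competing with the \emph{convex hull} of $M'$ potentials can therefore require $\Omega((M')^{1/10})$ queries, with $d$ and $\Lambda$ polynomial in $M'$. This contrasts with the polylogarithmic number of matrix-vector products that suffices for linear systems and matrix dictionaries at constant $\kappa$ \cite{JLMSST}.
\end{remark}

\subsection{Relative Smoothness Alone Is Not Enough}
MD also has a convergence guarantee under the upper bound in \eqref{eq:cond} alone \cite{BBT,LFN}, and this case is included in \cite{TMTS}. That guarantee cannot be matched at logarithmic cost. We use a locally smoothed maximum, following the approach of Guzm\'an and Nemirovski \cite{GN}.

\begin{theorem}\label{thm:lower2}
Let $M\ge10$ and $\X=[0,1]^M$. There are potentials $\Psi_1,\dots,\Psi_M$ and a class $\mathcal F$ of objectives, all $(\sigma,\Lambda)$-regular for some $\sigma>0$ and $\Lambda=O(M^5)$, such that the following hold.
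\begin{enumerate}
\item For every $f\in\mathcal F$ there is a $j$ such that $B_f\le B_j$, and one MD step with $\Psi_j$ and step-size one gives a $1/30$-solution.
\item For every method making at most $M/4$ queries, there is an $f\in\mathcal F$ for which it finds a $1/4$-solution with probability less than $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\gamma=1/(4M)$, $\sigma=\gamma/100$, $\lambda=10M/\sigma$ and $s=1/(40\lambda M^2)$. For offsets $c\in[0,\infty)^M$ and $I\subseteq\{1,\dots,M\}$, define
\[
p_I(x)=\max\big(\{0\}\cup\{x_i-c_i:i\in I\}\big),\qquad P_I(x)=\min_{w\in\R^M}\Big\{p_I(w)+\frac{\|x-w\|^2}{2s}\Big\}.
\]
Since $p_I$ is convex and $1$-Lipschitz, its Moreau envelope $P_I$ is convex, has a $(1/s)$-Lipschitz gradient, and satisfies $\max\{0,p_I-s/2\}\le P_I\le p_I$. It depends only on the coordinates in $I$. The minimizing $w$ lies within distance $s$ of $x$, and $\nabla P_I(x)=(x-w)/s$. Hence $P_I(x)$ and $\nabla P_I(x)$ are determined by the restriction of $p_I$ to the ball of radius $s$ about $x$.

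With $I_j=\{1,\dots,M\}\setminus\{j\}$, put
\[
f_{j,c}(x)=P_{I_j}(x)-\gamma\sum_ix_i+\frac\sigma2\|x\|^2,\qquad\Psi_j(x)=\frac1{2s}\sum_{i\ne j}x_i^2+\frac\sigma2\|x\|^2 .
\]
Let $\mathcal F$ consist of the $f_{j,c}$ with $c\in[0,\sigma]^M$. Then $B_{f_{j,c}}\le B_j$, and regularity holds with $\Lambda=1+1/(s\sigma)=O(M^5)$.

Let $f=f_{j,c}\in\mathcal F$. We have $f(0)=0$ and $f(e_j)=-0.995\gamma$. Writing $t=\max_{i\ne j}x_i$, we also have
\begin{equation}\label{eq:flower}
f(x)\ge\tfrac34t-\gamma x_j-0.02\gamma\qquad\text{on }\X .
\end{equation}
Thus $-1.02\gamma\le\min f\le-0.995\gamma$. The point $x^+$ obtained by one MD step satisfies
\[
f(x^+)\le\min_{x\in\X}\{f(0)+\langle\nabla f(0),x\rangle+B_j(x,0)\}\le f(e_j)+\sigma/2=-0.99\gamma .
\]
So $\Delta(x^+)\le0.03\gamma\le\Delta(0)/30$, which proves the first claim.

A $1/4$-solution has $f(x)\le\frac34\min f\le-0.74\gamma$. By \eqref{eq:flower}, it then has $x_j\ge0.72$ and $t\le\gamma$. Its unique largest coordinate therefore identifies $j$.

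Fix the random bits of the method. Draw $j$ uniformly and, independently, draw independent exponential offsets $c_i$ of rate $\lambda$. We simulate the method without using $j$, starting from $I=\emptyset$. At a query $x$, add to $I$ the index $i\notin I$ that maximizes $x_i-c_i$. Then answer using $P_I$ in place of $P_{I_j}$. Call the query \emph{bad} if some remaining index $k\notin I$ has $x_k-c_k>x_i-c_i-2s$.

Condition on the indices added so far and on their offsets. The remaining offsets are independent, and each $c_k$ is conditioned only to exceed a known threshold, which is at least $x_k-x_i+c_i$. By memorylessness, each $k$ makes the query bad with probability at most $2s\lambda$. The probability that any query is bad is thus at most $2s\lambda M^2=1/20$.

Suppose that no query is bad and that $j$ is never added to $I$. At each query, the omitted affine pieces then lie below the newly added one throughout the ball of radius $s$. Hence $p_I=p_{I_j}$ on that ball, and the simulation agrees with the true execution.

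The simulation is independent of $j$. So the probability that $j$ is added to $I$, or is the unique largest coordinate of the simulated output, is at most $(M/4+1)/M\le0.35$. Altogether, the probability that $f_{j,c}\in\mathcal F$ and the method succeeds is at most $0.4$. Since $f_{j,c}\in\mathcal F$ with probability at least $1-Me^{-10M}>0.99$, the second claim follows.
\end{proof}

\begin{remark}[Differentiability is needed]
On the same cube, take $\Psi_j(x)=\max_{i\ne j}x_i+\frac\sigma2\|x\|^2$ and $f_j=\Psi_j-\gamma\sum_ix_i$, so that the objective and the potential differ by a linear function. Let the oracle return the subgradient given by the least maximizing index. Inequality \eqref{eq:flower} still holds, and a $1/4$-solution again identifies $j$. At each query, the answer agrees with the one obtained by maximizing over all $i$, for all but at most one value of $j$. The same simulation argument shows that $\Omega(M)$ queries are needed.
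\end{remark}

\section{Discussion and Conclusions}
For smooth, strongly convex potentials, one of which fits the objectives in the two-sided sense \eqref{eq:cond}, learning the mirror map requires little information. A method that starts with only the list of candidates attains nearly the linear rate guaranteed for the correct one. Its additional cost is proportional to the description length of that potential and is paid once. The same argument gives a sufficient condition for a class of smooth, strongly convex problems to be easy: small entropy in Thompson's metric.

Several questions remain. Our method uses unrestricted computation to decide coherence and to find a point satisfying \eqref{eq:step}, so it does not replace training in practice. We do not know whether the same query bound can be achieved in time polynomial in $M$ and $d$. The factor $\kappa^2$ in \eqref{eq:main} is not matched by our lower bounds, and we have not determined the best dependence on $\log d$ and $\log\Lambda$. Finally, the analysis assumes exact values and gradients. Extending it to stochastic oracles would require a statistical version of refutation.

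\begin{thebibliography}{99}
\bibitem{AXK} B.~Amos, L.~Xu, and J.~Z.~Kolter, \emph{Input convex neural networks}, ICML, 2017.
\bibitem{Amsel} N.~Amsel, P.~Avi, T.~Chen, F.~Duman Keles, C.~Hegde, C.~Musco, C.~Musco, and D.~Persson, \emph{Query efficient structured matrix learning}, arXiv:2507.19290, 2025.
\bibitem{BGW} A.~Banerjee, X.~Guo, and H.~Wang, \emph{On the optimality of conditional expectation as a Bregman predictor}, IEEE Trans. Inform. Theory, 51 (2005), pp.~2664--2669.
\bibitem{BBT} H.~H.~Bauschke, J.~Bolte, and M.~Teboulle, \emph{A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications}, Math. Oper. Res., 42 (2017), pp.~330--348.
\bibitem{BT} A.~Beck and M.~Teboulle, \emph{Mirror descent and nonlinear projected subgradient methods for convex optimization}, Oper. Res. Lett., 31 (2003), pp.~167--175.
\bibitem{Cholewa} P.~W.~Cholewa, \emph{Remarks on the stability of functional equations}, Aequationes Math., 27 (1984), pp.~76--86.
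\bibitem{Fan} K.~Fan, \emph{A generalization of Tychonoff's fixed point theorem}, Math. Ann., 142 (1961), pp.~305--310.
\bibitem{GCYU} W.~Gao, Y.-C.~Chu, Y.~Ye, and M.~Udell, \emph{Gradient methods with online scaling}, COLT, 2025.
\bibitem{GSJ} K.~Gatmiry, J.~Schneider, and S.~Jegelka, \emph{Computing optimal regularizers for online linear optimization}, COLT, 2025.
\bibitem{GMS} S.~Gupta, J.~Moondra, and M.~Singh, \emph{Block-norm geometries for online mirror descent with sparse losses}, arXiv:2602.13177, 2026.
\bibitem{GN} C.~Guzm\'an and A.~Nemirovski, \emph{On lower complexity bounds for large-scale smooth convex optimization}, J. Complexity, 31 (2015), pp.~1--14.
\bibitem{Hegedus} T.~Heged\H{u}s, \emph{Generalized teaching dimensions and the query complexity of learning}, COLT, 1995.
\bibitem{HU} D.~H.~Hyers and S.~M.~Ulam, \emph{Approximately convex functions}, Proc. Amer. Math. Soc., 3 (1952), pp.~821--828.
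\bibitem{JLMSST} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian, \emph{Structured semidefinite programming for recovering structured preconditioners}, arXiv:2310.18265, 2023.
\bibitem{KPSH} F.~Kunstner, V.~S.~Portella, M.~Schmidt, and N.~Harvey, \emph{Searching for optimal per-coordinate step-sizes with multidimensional backtracking}, NeurIPS, 2023.
\bibitem{Littlestone} N.~Littlestone, \emph{Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Mach. Learn., 2 (1988), pp.~285--318.
\bibitem{LFN} H.~Lu, R.~M.~Freund, and Y.~Nesterov, \emph{Relatively smooth convex optimization by first-order methods, and applications}, SIAM J. Optim., 28 (2018), pp.~333--354.
\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari, \emph{On the universality of online mirror descent}, NeurIPS, 2011.
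\bibitem{TMTS} H.~Y.~Tan, S.~Mukherjee, J.~Tang, and C.-B.~Sch\"onlieb, \emph{Data-driven mirror descent with input-convex neural networks}, arXiv:2206.06733, 2022.
\bibitem{Thompson} A.~C.~Thompson, \emph{On certain contraction mappings in a partially ordered vector space}, Proc. Amer. Math. Soc., 14 (1963), pp.~438--443.
\bibitem{WS} B.~Woodworth and N.~Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, NeurIPS, 2016.
\end{thebibliography}
\end{document}
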